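# Efficient estimation of the central mean envelope without slicing or a coverage condition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The central mean envelope separates a multivariate response into material and immaterial parts when the regression may be nonlinear and heteroscedastic. The $\sqrt n$-consistency result of Zhang et al. (2020) for this subspace rests on given dimensions, a coverage condition on a slicing of the predictor, a homoscedastic immaterial part and fourth moments. We construct an estimator that dispenses with the first three requirements and weakens the last. It consists of one ridge regression followed by a rounding of eigenvalues. If the response and the product of the norms of its two parts have finite second moments, the estimator selects the dimension consistently and is $\sqrt n$-consistent, with a finite-sample bound in which the number of responses does not appear explicitly. If these moments are finite to some order above two, then, for a fixed number of responses, a one-step refinement is asymptotically normal and semiparametrically efficient. No smoothness or nonsingularity condition is needed. Examples with three responses show that, for any estimator, the moment of the product cannot be lowered below order two in the first result, and the order of the moments cannot be lowered to two in the second.

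*Some key words*: Conditional moment restriction; Envelope model; Heteroscedasticity; Semiparametric efficiency; Sufficient dimension reduction.

## 1. INTRODUCTION

Cook et al. (2010) introduced envelopes for the multivariate linear model
$$Y_i=\alpha+\beta X_i+\varepsilon_i\quad(i=1,\dots,n),\tag{1}$$
with response $Y\in\mathbb R^r$, predictor $X\in\mathbb R^p$ and normal errors of constant covariance. The envelope identifies a part of $Y$ that is unaffected by $X$ and uncorrelated with the rest, and discarding this part can greatly reduce the variance of an estimator of $\beta$.

Zhang et al. (2020) freed the construction from model (1). Let $P_{\mathcal S}$ be the projection onto $\mathcal S\subseteq\mathbb R^r$ and $Q_{\mathcal S}=I_r-P_{\mathcal S}$. Their central mean envelope $\mathcal E$ is the smallest subspace $\mathcal S$ such that, almost surely,
$$E(Q_{\mathcal S}Y\mid X)=E(Q_{\mathcal S}Y),\qquad \operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y\mid X)=0.\tag{2}$$
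It exists whenever $E\|Y\|^2<\infty$. Their main result, Proposition 5, gives $\sqrt n$-consistency of a two-part estimator under further structural assumptions, which we review in § 2. It provides no limiting distribution or optimality statement.

We write $P=P_{\mathcal E}$, $Q=I_r-P$ and $u=\dim(\mathcal E)$. Throughout, the data are independent draws from a law $F$, and our only assumption on $F$ concerns
$$\mathcal M_q(F)=E\big(\|Y\|^{2q}+\|PY\|^{2q}\|QY\|^{2q}\big).\tag{3}$$
A finite fourth moment of $Y$ implies $\mathcal M_1<\infty$. If $QY$ is independent of $(X,PY)$, as in the classical envelope model, a finite second moment suffices.

We obtain three improvements. First, when $\mathcal M_1<\infty$, a closed-form estimator recovers $u$ and estimates $P$ at rate $n^{-1/2}$; see Theorem 1. Second, when $\mathcal M_q<\infty$ for some $q>1$ and $r$ is fixed, a one-step refinement is asymptotically normal and locally asymptotically minimax, even among estimators that are given $u$; see Theorems 2 and 3. This includes laws with singular conditional covariance or infinite information. Third, Theorem 4 shows by examples with $r=3$ that these conclusions are unattainable under lower exponents.

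Other work on envelopes beyond model (1) has different targets. Jacobson (2025) studied prediction with a nonparametric mean and errors independent of $X$, taking the envelope as known in the theory. Ma et al. (2022) obtained an efficient estimator of an inner envelope, defined by independence, for known dimensions and smooth densities bounded away from zero.

Our constructions draw on several earlier ideas. Fourier weights for conditional moments go back to Bierens (1982), and Lee & Shao (2018, 2020) used them to reduce conditional means and volatilities. Maehara & Murota (2011) found common invariant subspaces of noisy matrices from a quadratic form in commutators. The information bound for conditional moment restrictions is due to Chamberlain (1987), and the weighting in our second step is that of Carrasco & Florens (2000) and Bennett & Kallus (2023). The efficiency theory of the latter assumes a bounded conditioning variable, a bounded moment function, a uniformly nonsingular conditional covariance and an identified parameter of known dimension. None of these is assumed here. All proofs are in the Appendix.

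## 2. BRIEF REVIEW OF THE TWO-PART ESTIMATOR

Let $\Sigma(x)=\operatorname{cov}(Y\mid X=x)$, and let $\Gamma$ and $\Gamma_0$ be orthonormal basis matrices of $\mathcal E$ and $\mathcal E^\perp$. Zhang et al. (2020) first estimate a subspace of $\mathcal E$ from $\operatorname{cov}(Y)$ and the martingale difference divergence matrix $M_{Y|X}$. They then cut the support of $X$ into $H$ slices and estimate the remaining directions from the within-slice covariances $\Sigma_h$. Both parts minimize nonconvex criteria. The consistency result assumes that:

(a) the dimensions of both parts are given;

(b) the slices satisfy a coverage condition, their (14);

(c) $\Gamma_0^{\mathrm T}\Sigma(x)\Gamma_0$ is constant, their (11), failing which the criterion aims at a larger subspace;

(d) the covariances are positive definite and the sample matrices are $\sqrt n$-consistent, which is secured by fourth moments.

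Their Proposition 1 expresses $\mathcal E$ as the sum over $x$ of the $\Sigma(x)$-envelopes of $\operatorname{span}(M_{Y|X})$. We do not use this formula, because the sum can be too small. Let $e_j$ denote the coordinate vectors, and take $r=3$, $X=\pm1$, $E(Y\mid X)=Xe_1$ and
$$\Sigma(1)=I_3+(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})/2,\qquad \Sigma(-1)=I_3+(e_2e_3^{\mathrm T}+e_3e_2^{\mathrm T})/2.$$
The sum is $\operatorname{span}(e_1,e_2)$, which does not reduce $\Sigma(-1)$, and in fact $\mathcal E=\mathbb R^3$. The conditional covariances must therefore be treated jointly.

## 3. THE CENTRAL MEAN ENVELOPE

### 3.1. *Characterization by linear equations*

We use $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, and $\|\cdot\|_{\rm op}$ for the operator norm. Put
$$Z=Y-E(Y),\qquad m(X)=E(Z\mid X),\qquad W(X)=E(ZZ^{\mathrm T}\mid X).$$
Since $W=\Sigma+mm^{\mathrm T}$, condition (2) says that $\mathcal S$ contains $m(X)$ and is invariant under $W(X)$ almost surely. Thus the mean function need not be removed from the second moment.

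Let $\phi_t(x)=\cos(t^{\mathrm T}x)+\sin(t^{\mathrm T}x)$ and let $\nu$ be the $N(0,I_p)$ law, so that
$$\int\phi_t(x)\phi_t(x')\,\nu(\mathrm dt)=k(x,x')=\exp(-\|x-x'\|^2/2).$$
By continuity and uniqueness of Fourier transforms, for any integrable $\xi$,
$$E\{\xi\phi_t(X)\}=0\text{ for }\nu\text{-almost all }t\iff E(\xi\mid X)=0\text{ almost surely}.\tag{4}$$
Define $m_t=E\{Z\phi_t(X)\}$ and $W_t=E\{ZZ^{\mathrm T}\phi_t(X)\}$. For symmetric $B\in\mathbb R^{r\times r}$ let
$$D(B)=\int\big(\|Bm_t\|^2+\tfrac12\|BW_t-W_tB\|^2\big)\,\nu(\mathrm dt).\tag{5}$$

**PROPOSITION 1.** *Suppose $E\|Y\|^2<\infty$. A subspace $\mathcal S$ satisfies (2) if and only if $D(Q_{\mathcal S})=0$. Among all symmetric $B$ with $D(I_r-B)=0$, the unique one of smallest norm is $P$. Moreover,*
$$\kappa^2=\inf\{D(B):B=B^{\mathrm T}=PBP,\ \|B\|=1\}>0.$$

The equation $D(I_r-B)=0$ is linear in $B$, and neither its rank nor the requirement that $B$ be a projection has to be imposed. The constant $\kappa$, taken as infinite when $u=0$, depends only on the law of $(X,\Gamma^{\mathrm T}Y)$.

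### 3.2. *Coordinate representation and the information bound*

Suppose $0<u<r$, and put $U=\Gamma^{\mathrm T}Z$ and $V=\Gamma_0^{\mathrm T}Z$. The $u$-dimensional subspaces near $\mathcal E$ are $\mathcal S_A=\operatorname{span}(\Gamma+\Gamma_0A)$, with $A\in\mathbb R^{(r-u)\times u}$. Let $\theta=(a,A)$ with $a\in\mathbb R^{r-u}$. We identify matrices of this shape with vectors in $\mathbb R^d$, where $d=(r-u)(u+1)$. Then
$$P_{\mathcal S_A}=P+\Pi(\theta)+O(\|A\|^2),\qquad\Pi(\theta)=\Gamma_0A\Gamma^{\mathrm T}+\Gamma A^{\mathrm T}\Gamma_0^{\mathrm T}.\tag{6}$$
Regard $U$ and $V$ as fixed functions of $Y$. Under any law with finite second moments, $\mathcal S_A$ satisfies (2) if and only if, for some $a$,
$$\rho(\theta)=(V-a-AU)\,\{1,(U+A^{\mathrm T}V)^{\mathrm T}\}$$
has conditional mean zero given $X$. We have $\rho(\theta)=\rho-J\theta+R(\theta)$, where
$$\rho=V(1,U^{\mathrm T}),\qquad J\theta=(a+AU)(1,U^{\mathrm T})-(0,VV^{\mathrm T}A).\tag{7}$$
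With $w=1+\|Z\|^2$, the matrix $J$ and the remainder satisfy $\|J\|\le Cw$ and $\|R(\theta)\|\le C\|\theta\|^2w$. Here and below, $C$ denotes a constant.

Let $\mathcal H=L_2(\nu;\mathbb R^d)$, and let $g$ be the random element $t\mapsto\rho\,\phi_t(X)$ of $\mathcal H$. It has mean zero and $\|g\|=\|\rho\|$. Let $S=E(g\otimes g)$ be its covariance operator, and define $G:\mathbb R^d\to\mathcal H$ by $(G\theta)(t)=E\{J\theta\,\phi_t(X)\}$. For $\eta>0$, and with $*$ denoting the adjoint, put
$$\Xi_\eta=\{G^*(S+\eta)^{-1}G\}^{-1},\qquad \Psi_\eta=\Xi_\eta G^*(S+\eta)^{-1},\qquad\psi_\eta=\Psi_\eta g.$$

**PROPOSITION 2.** *Suppose $\mathcal M_1<\infty$ and $0<u<r$. Then $G$ is injective. As $\eta\downarrow0$, the matrix $\Xi_\eta$ decreases to some $\Xi\ge0$, and $\psi_\eta$ converges in $L_2(F)$ to a centred vector $\psi$ with*
$$\operatorname{cov}(\psi)=\Xi,\qquad E(\rho\psi^{\mathrm T}\mid X)=E(J\mid X)\,\Xi.\tag{8}$$
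*If $E(\rho\rho^{\mathrm T}\mid X)$ is almost surely nonsingular and*
$$\mathcal I=E\{E(J\mid X)^{\mathrm T}E(\rho\rho^{\mathrm T}\mid X)^{-1}E(J\mid X)\}$$
*is finite, then $\Xi=\mathcal I^{-1}$.*

Injectivity of $G$ is the usual rank condition. Here it follows from the minimality of the envelope. The matrix $\Xi$ equals the bound of Chamberlain (1987) in the regular case, and it remains defined when that formula breaks down.

## 4. ESTIMATION PROCEDURES

### 4.1. *Estimating the envelope and its dimension*

Let $\hat Z_i=Y_i-\bar Y$ and $k_{ij}=k(X_i,X_j)$. Replacing $m_t$ and $W_t$ in (5) by the averages $\hat m_t$ and $\hat W_t$ formed from the $\hat Z_i$ gives
$$\hat D(B)=n^{-2}\sum_{i,j}k_{ij}\{(1+\hat Z_i^{\mathrm T}\hat Z_j)\hat Z_i^{\mathrm T}B^2\hat Z_j-(\hat Z_i^{\mathrm T}B\hat Z_j)^2\}.$$
For $\lambda>0$, Proposition 1 suggests the ridge regression
$$\tilde B=\operatorname*{arg\,min}_{B=B^{\mathrm T}}\{\hat D(I_r-B)+\lambda\|B\|^2\},\tag{9}$$
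which is solved by one positive-definite linear system. Let $\tilde P$ be the projection onto the eigenvectors of $\tilde B$ with eigenvalues above $1/2$, and let $\hat u$ be its rank.

### 4.2. *A one-step refinement*

Choose orthonormal bases $\tilde\Gamma$ and $\tilde\Gamma_0$ of the range of $\tilde P$ and of its complement. Evaluate (7) at $(\tilde\Gamma^{\mathrm T}\hat Z_i,\tilde\Gamma_0^{\mathrm T}\hat Z_i)$ to get $\hat\rho_i$ and $\hat J_i$. Let $\hat g$, $\hat S$ and $\hat G$ be the resulting sample averages of $g$, $g\otimes g$ and $J\phi_\cdot(X)$. With $\eta=1/\log n$, set
$$\hat\Xi=\{\hat G^*(\hat S+\eta)^{-1}\hat G\}^{-1},\qquad \hat\theta=(\hat a,\hat A)=\hat\Xi\,\hat G^*(\hat S+\eta)^{-1}\hat g.\tag{10}$$
The refined estimator $\hat P$ is the projection onto $\operatorname{span}(\tilde\Gamma+\tilde\Gamma_0\hat A)$. We set $\hat P=\tilde P$ if $\hat u\in\{0,r\}$ or if the inverse does not exist.

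Only finite matrices are needed. Let $\mathsf K$ have entries $k_{ij}\hat\rho_i^{\mathrm T}\hat\rho_j$, and let $\mathsf L$ have rows $n^{-1}\sum_jk_{ij}\hat\rho_i^{\mathrm T}\hat J_j$. The Woodbury identity gives
$$\hat\Xi^{-1}=\eta^{-1}\Big\{n^{-2}\sum_{i,j}k_{ij}\hat J_i^{\mathrm T}\hat J_j-\mathsf L^{\mathrm T}(\mathsf K+n\eta I_n)^{-1}\mathsf L\Big\},\qquad \hat\theta=\hat\Xi\,\mathsf L^{\mathrm T}(\mathsf K+n\eta I_n)^{-1}1_n.$$

### 4.3. *Consistency*

The noise level of the problem is
$$\tau^2=E\{\|QZ\|^2(1+\|PZ\|^2+E\|PZ\|^2)\},$$
which is finite when $\mathcal M_1<\infty$.

**THEOREM 1.** *Suppose $\mathcal M_1<\infty$. There is a sequence $\pi_n\to0$, depending only on the law of $(X,\Gamma^{\mathrm T}Y)$, such that for all $n$, $s>0$ and $\lambda>0$ with $225s^2\tau^2/n\le\lambda\le\kappa^2/(100u)$,*
$$\operatorname{pr}\Big(\hat u=u,\ \ \|\tilde P-P\|\le\frac{54\,s\,\tau}{\kappa\sqrt n}\Big)\ge1-\frac1s-\pi_n.$$
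*In particular, for fixed $F$, if $\lambda\to0$ and $n\lambda\to\infty$, then $\operatorname{pr}(\hat u=u)\to1$ and $\tilde P-P=O_p(n^{-1/2})$.*

None of (a)–(d) is required, and the law of $X$ is arbitrary. The choice $\lambda=n^{-1/2}$ serves for every such $F$. The error bound does not involve $\lambda$, because rounding removes the ridge bias.

The immaterial part enters only through $\tau$, so its covariance need not be estimated accurately. For instance, let $r$ grow while the law of $(X,\Gamma^{\mathrm T}Y)$ stays fixed and $QY$ is independent of $(X,PY)$. If $v_n=\operatorname{tr}\{\operatorname{cov}(QY)\}/n\to0$, $\lambda\to0$ and $v_n/\lambda\to0$, then the error is $O_p(v_n^{1/2})$, even when $r>n$.

### 4.4. *Efficiency*

From now on $r$ and $p$ are fixed. If $u\in\{0,r\}$, Theorem 1 already gives exact recovery with probability tending to one. Let $\mathcal N\sim N(0,\Xi)$.

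**THEOREM 2.** *Suppose $0<u<r$ and $\mathcal M_q<\infty$ for some $q\in(1,2]$, and let $\lambda\to0$ and $n\lambda\to\infty$. Then*
$$\sqrt n(\hat P-P)=n^{-1/2}\sum_{i=1}^n\Pi(\psi_i)+o_p(1)\to\Pi(\mathcal N)$$
*in distribution. The limiting covariance is consistently estimated by substituting $(\hat\Xi,\tilde\Gamma,\tilde\Gamma_0)$ for $(\Xi,\Gamma,\Gamma_0)$.*

The estimator uses neither $u$ nor $q$. To state its optimality, we call $(F_n)$ a local alternative at $F$ if, for large $n$, the envelope of $F_n$ has dimension $u$ and $\mathcal M_q(F_n)$ is bounded, and if, for some $\ell\in L_2(F)$,
$$\int\{\sqrt n(\mathrm dF_n^{1/2}-\mathrm dF^{1/2})-\tfrac12\ell\,\mathrm dF^{1/2}\}^2\to0.$$
Write $P_{F_n}$ for the projection onto the envelope of $F_n$. An estimator $\check P$ is regular if $\sqrt n(\check P-P_{F_n})$ has the same limit law under all local alternatives.

**THEOREM 3.** *Under the conditions of Theorem 2, the following hold.*

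(i) *The estimator $\hat P$ is regular.*

(ii) *The limit law of every regular estimator is the convolution of the law of $\Pi(\mathcal N)$ with a probability measure.*

(iii) *Let $\mathcal L\ge0$ be a bounded continuous loss with symmetric convex sublevel sets. For every estimator $\check P$, including those that use $u$,*
$$\sup_{\mathcal F}\liminf_{n\to\infty}\max_{(F_n)\in\mathcal F}E_{F_n}\mathcal L\{\sqrt n(\check P-P_{F_n})\}\ge E\mathcal L\{\Pi(\mathcal N)\},$$
*where $\mathcal F$ ranges over finite collections of local alternatives. Equality holds for $\hat P$.*

### 4.5. *The moment conditions*

The next result concerns all estimators, possibly randomized, and not only those proposed here.

**THEOREM 4.** *Consider laws with $r=3$, $p=2$ and $u=2$.*

(i) *For $2\le s<4$, no estimator is $\sqrt n$-consistent at every such law with $E\|Y\|^s<\infty$.*

(ii) *No estimator is $\sqrt n$-consistent at every such law with $E\|Y\|^4<\infty$ and also has the limit law $\Pi(\mathcal N)$ at every such law with finite support.*

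Since $\|PY\|\|QY\|\le\|Y\|^2$, part (i) shows that the second moment of this product in Theorem 1 cannot be replaced by a lower moment. Part (ii) shows that no estimator achieves the limit in Theorem 2 at all laws with $\mathcal M_1<\infty$. It also explains why two estimators are needed.

## 5. ILLUSTRATIONS

### 5.1. *A smooth covariance that is not covered*

Let $X$ be uniform on $(0,1)$, let $\gamma\in\mathbb R^3$ be a unit vector orthogonal to $e_1$, and let $Y\mid X$ be normal with mean $Xe_1$ and covariance
$$I_3+\tfrac12\sin(2\pi HX)(e_1\gamma^{\mathrm T}+\gamma e_1^{\mathrm T}).$$
Then $\mathcal E=\operatorname{span}(e_1,\gamma)$. With $H$ equal slices, none of $\Sigma_h$, $\operatorname{cov}(Y)$ and $M_{Y|X}$ depends on $\gamma$, so these matrices do not identify $\mathcal E$. Theorems 1–3 apply.

### 5.2. *Conditionally normal responses*

Put $f=E(U\mid X)$, $\Omega=\Gamma^{\mathrm T}\Sigma(X)\Gamma$ and $\Omega_0=\Gamma_0^{\mathrm T}\Sigma(X)\Gamma_0$. An invertible linear map depending on $X$ turns $\rho$ into $\{V,V(U-f)^{\mathrm T}\}$, and turns $E(J\theta\mid X)$ into $(a+Af,\,A\Omega-\Omega_0A)$. If $Y\mid X$ is normal with nonsingular covariance, it follows that
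$$\theta^{\mathrm T}\mathcal I\theta=E\{\|\Omega_0^{-1/2}(a+Af)\|^2+\|\Omega_0^{-1/2}(A\Omega-\Omega_0A)\Omega^{-1/2}\|^2\}.$$
This is the Fisher information of the normal model in which $f$, $\Omega$ and $\Omega_0$ are known functions, and only a shift and a rotation of the response are unknown. When it is finite and Theorem 2 applies, ignorance of these functions and of normality costs nothing to first order.

The information can also be infinite. In the example of Zhang et al. (2020, § 3.3), $X$ is uniform on $(-1,1)$, the errors are normal, $\Omega_0>0$ is constant, and $\Omega$ is positive semidefinite with trace $0.4|X|$. For $b\in\mathbb R^d$, take $\theta=\Xi b$ and $\ell=b^{\mathrm T}\psi$. By (8),
$$A\Omega-\Omega_0A=E\{V(U-f)^{\mathrm T}\ell\mid X\},$$
so the conditional Cauchy–Schwarz inequality yields
$$E\Big\{\frac{\|A\Omega-\Omega_0A\|^2}{0.4|X|\operatorname{tr}(\Omega_0)}\Big\}\le E(\ell^2)<\infty.$$
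The left side is infinite unless $A=0$. Hence $\Pi(\mathcal N)=0$, and in that example $\hat P-P=o_p(n^{-1/2})$.

## 6. DISCUSSION

The central mean envelope can be estimated at the parametric rate, and efficiently, under moment conditions alone. These results concern new estimators and do not extend the guarantees for the two-part estimator itself. Efficiency refers to the model defined by (2); further knowledge about the law could lower the bound.

Several questions remain. Theorem 2 is not uniform over laws with $\kappa$ near zero, and it does not cover growing $r$. The finite-sample range for $\lambda$ involves unknown constants, so a data-driven choice would be useful. We have not carried out a numerical comparison.

## APPENDIX

### *Proof of Proposition 1*

By (4), $D(B)=0$ if and only if $Bm(X)=0$ and $BW(X)=W(X)B$ almost surely. Taking $B=Q_{\mathcal S}$ gives the first claim.

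If $D(B)=0$, the kernel of $B$ contains $m(X)$ and is invariant under $W(X)$. It therefore contains $\mathcal E$, so $BP=0$. This gives $\kappa>0$ by compactness. It also shows that $D(I_r-B)=0$ implies $B=P+QBQ$, whence $\|B\|^2=u+\|QBQ\|^2$. ∎

### *Proof of Proposition 2*

Suppose $G\theta=0$, so that $E(J\theta\mid X)=0$. The first column gives $a+AE(U\mid X)=0$. Taking expectations, $a=0$ and $AE(U\mid X)=0$. The other columns give $AE(UU^{\mathrm T}\mid X)=E(VV^{\mathrm T}\mid X)A$. Thus $\Gamma\ker(A)$ contains $m(X)$ and is invariant under $W(X)$. Minimality of $\mathcal E$ forces $A=0$.

Hence $\Xi_\eta$ exists, and it decreases as $\eta\downarrow0$. We have $\Psi_\eta G=I_d$ and $\Psi_\eta(S+\eta)\Psi_\eta^*=\Xi_\eta$. Therefore
$$\operatorname{cov}(\psi_\eta)\le\Xi_\eta,\qquad \eta\|\Psi_\eta\|_{\rm op}^2\le\|\Xi_1\|_{\rm op}\quad(\eta\le1).\tag{A1}$$
Any bounded $\Psi$ with $\Psi G=I_d$ satisfies
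$$\Psi(S+\eta)\Psi^*=\Xi_\eta+(\Psi-\Psi_\eta)(S+\eta)(\Psi-\Psi_\eta)^*.$$
Letting $\eta\downarrow0$ gives $\operatorname{cov}(\Psi g)\ge\Xi$. Apply this to $(\Psi_\eta+\Psi_{\eta'})/2$. By the parallelogram identity,
$$\operatorname{cov}(\psi_\eta-\psi_{\eta'})\le2\Xi_\eta+2\Xi_{\eta'}-4\Xi\to0.$$
So $\psi$ exists, and $\Xi\le\operatorname{cov}(\psi_\eta)\le\Xi_\eta$ gives its covariance. Next, by (A1),
$$E(g\psi_\eta^{\mathrm T})=S\Psi_\eta^*=G\Xi_\eta-\eta\Psi_\eta^*\to G\Xi,$$
and (4) yields (8).

For $\chi\in\mathcal H$, let $h_\chi(x)=\int\chi(t)\phi_t(x)\,\nu(\mathrm dt)$. For a function $h$, let
$$\Phi(h)=E[2h(X)^{\mathrm T}J\theta-\{h(X)^{\mathrm T}\rho\}^2].$$
Then $\theta^{\mathrm T}\Xi_\eta^{-1}\theta=\sup_\chi\{\Phi(h_\chi)-\eta\|\chi\|^2\}$, which increases to $\sup_\chi\Phi(h_\chi)$. The functional $\Phi$ is continuous on $L_2(\omega;\mathbb R^d)$, where $\omega$ is the finite measure $E(w+\|\rho\|^2\mid X=x)F_X(\mathrm dx)$. By (4), only zero is orthogonal to all $h_\chi$, so these functions are dense in that space. Pointwise maximization bounds $\Phi$ by $\theta^{\mathrm T}\mathcal I\theta$, and truncations of the pointwise maximizer approach this value. Hence $\Xi_\eta^{-1}\to\mathcal I$. ∎

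### *Proof of Theorem 1*

For symmetric $B$, define the pair of square-integrable functions of $t$
$$TB=\{B\hat m_t,\ 2^{-1/2}(B\hat W_t-\hat W_tB)\},$$
so that $\hat D(B)=\|TB\|^2$. Write $T=T_0+T_1$, where $T_0$ uses $(P\hat m_t,\ P\hat W_tP+Q\hat W_tQ)$ in place of $(\hat m_t,\hat W_t)$. Put
$$\delta^2=\|TQ\|^2=\int(\|Q\hat m_t\|^2+\|Q\hat W_tP\|^2)\,\nu(\mathrm dt),$$
$$\hat\kappa=\inf\{\|T_0B\|:B=B^{\mathrm T}=PBP,\ \|B\|=1\}.$$
The following lemma is deterministic.

**LEMMA A1.** *If $\lambda>0$ and $25\delta^2\le\lambda\le\hat\kappa^2/(25u)$, then $\hat u=u$ and $\|\tilde P-P\|\le9\delta/\hat\kappa$.*

*Proof.* We first show that, for symmetric $B$,
$$\|T_1B\|\le2\delta\|B\|_{\rm op},\qquad\|T_0B\|\ge\hat\kappa\|BP\|.\tag{A2}$$
The first bound follows from $\|BM-MB\|\le2\|B\|_{\rm op}\|M\|$.

For the second, let $N=QBP$ and $B^o=N+N^{\mathrm T}$. The images of $PBP$, $B^o$ and $QBQ$ under $T_0$ occupy different blocks and are mutually orthogonal. In an eigenbasis of $B^o$, with eigenvalues $b_i$,
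$$\|B^oM-MB^o\|^2=\sum_{i,j}(b_i-b_j)^2M_{ij}^2.$$
This does not increase when $B^o$ is replaced by its matrix absolute value $|B^o|$, an inequality of the type in Araki & Yamagami (1981). The vector term is unchanged by the replacement. Since $|B^o|=(N^{\mathrm T}N)^{1/2}+(NN^{\mathrm T})^{1/2}$ is block diagonal,
$$\|T_0B^o\|\ge\|T_0|B^o|\|\ge\|T_0(N^{\mathrm T}N)^{1/2}\|\ge\hat\kappa\|N\|.$$
As $\|BP\|^2=\|PBP\|^2+\|N\|^2$, this proves (A2).

The normal equations of (9) are
$$\langle T(I_r-\tilde B),TB\rangle=\lambda\langle\tilde B,B\rangle\quad\text{for all symmetric }B.\tag{A3}$$
Take $B=\Delta=\tilde B-P$. By (A2), $\hat\kappa\|\Delta P\|\le\|T\Delta\|+2\delta\|\Delta\|$. The assumptions on $\lambda$ then give
$$\|T\Delta\|^2+\lambda\|\Delta\|^2\le\delta\|T\Delta\|+\lambda\sqrt u\,\|\Delta P\|\le\tfrac25\sqrt\lambda\,\|T\Delta\|+\tfrac2{25}\lambda\|\Delta\|.$$
When $u=0$, the term containing $\Delta P$ is absent. Completing the square gives $\|\Delta\|^2\le(1+2\|\Delta\|)/25$, so $\|\Delta\|<1/4$. By Weyl's inequality, $u$ eigenvalues of $\tilde B$ exceed $3/4$ and the others are below $1/4$. Thus $\hat u=u$, and we may assume $u\ge1$.

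Now let $N=Q\tilde BP$ and $B^o=N+N^{\mathrm T}$. Write $I_r-\tilde B=B^d-B^o$, where $B^d$ is block diagonal and $\|B^d\|_{\rm op}\le5/4$. Call a pair even if its vector lies in $\mathcal E$ and its matrix is block diagonal. Call it odd if its vector lies in $\mathcal E^\perp$ and its matrix has zero diagonal blocks. Even and odd pairs are orthogonal. The pairs $T_0B^d$ and $T_1B^o$ are even, while $T_1B^d$ and $T_0B^o$ are odd.

For $B=B^o$, the right side of (A3) is nonnegative. Hence
$$\|T_0B^o\|^2\le\langle T_0B^d-T_1B^o,\,T_1B^o\rangle+\langle T_1B^d,\,T_0B^o\rangle.$$
Here $T_0B^d-T_1B^o$ is the even part of $T(I_r-\tilde B)$. Comparing $\tilde B$ with $P$ in (9) bounds its norm by $(\delta^2+\lambda u)^{1/2}\le\hat\kappa/4$. By (A2),
$$\|T_1B^o\|\le2\delta\|N\|\le2\delta\|T_0B^o\|/\hat\kappa,\qquad\|T_1B^d\|\le5\delta/2.$$
Therefore $\|T_0B^o\|\le3\delta$ and $\|N\|\le3\delta/\hat\kappa$.

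Finally, write $\tilde B\tilde\Gamma=\tilde\Gamma\Theta$ with $\Theta\ge(3/4)I_u$. Then
$$Q\tilde\Gamma\Theta=N\tilde\Gamma+(Q\Delta Q)Q\tilde\Gamma,$$
so $\|Q\tilde\Gamma\|\le2\|N\|$. Since $\|\tilde P-P\|=\sqrt2\,\|Q\tilde\Gamma\|$, the lemma follows. ∎

Let $\bar m_t$ and $\bar W_t$ be the averages formed from the $Z_i$, and let $\bar\phi_t=n^{-1}\sum_i\phi_t(X_i)$. Then
$$(Q\hat m_t,\ Q\hat W_tP)=(Q\bar m_t,\ Q\bar W_tP)-Q\bar Z(\bar\phi_t,\ \hat m_t^{\mathrm T}P)-(0,\ Q\bar m_t\bar Z^{\mathrm T}P).$$
The first term is an average of independent centred elements with squared norms $\|QZ_i\|^2(1+\|PZ_i\|^2)$. The second has norm at most $\|Q\bar Z\|(1+n^{-1}\sum_i\|PZ_i\|^2)^{1/2}$. In the third, $Q\bar m_t$ and $P\bar Z$ are both centred averages. By the Cauchy–Schwarz inequality, each term has expected norm at most $\tau/\sqrt n$. Hence $\operatorname{pr}(\delta>3s\tau/\sqrt n)\le1/s$.

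The quantity $\hat\kappa$ is a function of the $(X_i,\Gamma^{\mathrm T}Y_i)$. By the law of large numbers in $L_2(\nu)$, which needs only $E\|PZ\|^2<\infty$, it converges to $\kappa$. Put $\pi_n=\operatorname{pr}(\hat\kappa<\kappa/2)$, with $\pi_n=0$ if $u=0$, and apply Lemma A1. ∎

### *Proof of Theorem 2*

Put $c=1-1/q\in(0,1/2]$. For independent and identically distributed centred Hilbert space elements $\xi_i$, symmetrization with random signs gives
$$E\Big\|\sum_i\xi_i\Big\|^q\le2^qE\Big(\sum_i\|\xi_i\|^2\Big)^{q/2}\le2^qnE\|\xi_1\|^q.$$
Let $\bar g$, $\bar G$ and $\bar S$ be the averages formed from the true $\rho_i$ and $J_i$. Since $E(w^q)$ and $E\|\rho\|^{2q}$ are finite, $\bar G-G$ and $\bar S-S$ are $O_p(n^{-c})$ in Hilbert–Schmidt norm. Also $\bar g=O_p(n^{-1/2})$.

By Theorem 1, with probability tending to one the range of $\tilde P$ is $\mathcal S_{\tilde A}$, where $\tilde A=O_p(n^{-1/2})$. A change of bases acts on $\hat\rho_i$, $\hat J_i$ and $\hat\theta$ by a common orthogonal transformation. It leaves $\hat P$ and the covariance estimator unchanged. We may therefore take
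$$\tilde\Gamma=(\Gamma+\Gamma_0\tilde A)(I_u+\tilde A^{\mathrm T}\tilde A)^{-1/2},\qquad\tilde\Gamma_0=(\Gamma_0-\Gamma\tilde A^{\mathrm T})(I_{r-u}+\tilde A\tilde A^{\mathrm T})^{-1/2}.$$
With $\tilde\theta=(\bar V,\tilde A)$, direct multiplication gives
$$\hat\rho_i=\rho_i-J_i\tilde\theta-(0,V_i\bar U^{\mathrm T})+O_p(n^{-1})w_i,\qquad\hat J_i=J_i+O_p(n^{-1/2})w_i,$$
where the $O_p$ bounds are uniform in $i$. The average of $V_i\phi_\cdot(X_i)$ is the first column of $\bar g$. Consequently
$$\hat g=\bar g-\hat G\tilde\theta+O_p(n^{-1}),\qquad\hat G-G=O_p(n^{-c}).$$
Moreover, $\sum_iw_i^2\le(\sum_iw_i^q)^{2/q}=O_p(n^{2/q})$, so $n^{-1}\sum_i\|\hat\rho_i-\rho_i\|^2=O_p(n^{-2c})$. The Cauchy–Schwarz inequality yields $\hat S-S=O_p(n^{-c})$.

Let $\hat\Psi=\hat\Xi\hat G^*(\hat S+\eta)^{-1}$. The resolvent identity and $\Xi_\eta\le\Xi_1$ give
$$\hat\Xi-\Xi_\eta=O_p(n^{-c}\eta^{-2}),\qquad\hat\Psi-\Psi_\eta=O_p(n^{-c}\eta^{-3}).$$
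Both are $o_p(1)$, so $\hat\Xi\to\Xi$ in probability. Using $\hat\Psi\hat G=I_d$ and (A1),
$$\hat\theta+\tilde\theta=\Psi_\eta\bar g+o_p(n^{-1/2})=n^{-1}\sum_i\psi_i+o_p(n^{-1/2}).$$
The last step holds because $\psi_\eta-\psi$ is centred and tends to zero in $L_2(F)$. Finally,
$$\tilde\Gamma+\tilde\Gamma_0\hat A=\Gamma+\Gamma_0(\tilde A+\hat A)+O_p(n^{-1}),$$
so (6) and the central limit theorem finish the proof. ∎

### *Proof of Theorem 3*

We use the following semicontinuity property. Suppose $F_n\to F$ in total variation and $E_{F_n}\|Y\|^{2q}$ is bounded. By uniform integrability, the quadratic forms (5) converge. Every limit point $P'$ of $P_{F_n}$ thus satisfies $D(I_r-P')=0$, and its range contains $\mathcal E$.

*Regularity.* For a local alternative, this property and equality of dimensions give $P_{F_n}\to P$. Hence $E_{F_n}\{\rho(\theta_n)\mid X\}=0$ for some $\theta_n=(a_n,A_n)\to0$, where $\mathcal S_{A_n}$ is the envelope of $F_n$. The bound on $\mathcal M_q(F_n)$ keeps $E_{F_n}\|\rho(\theta_n)\|^2$ bounded.

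Let $f_n$ and $f_0$ be densities of $F_n$ and $F$ with respect to a common probability measure. Put $g(\theta)=\rho(\theta)\phi_\cdot(X)$. Let $g_n=g(\theta_n)$ where $f_n>f_0$, and $g_n=g$ elsewhere. Then
$$0=\int g(\theta_n)f_n-\int gf_0=\int\{g(\theta_n)-g\}\min(f_n,f_0)+\int g_n(f_n-f_0).$$
The first integral on the right is $-G\theta_n+o(\|\theta_n\|)$, by dominated convergence. Applying $\Psi_\eta$ for a fixed $\eta$ gives
$$\sqrt n\{\theta_n+o(\|\theta_n\|)\}=\int\{\Psi_\eta g_n(f_n^{1/2}+f_0^{1/2})\}\{\sqrt n(f_n^{1/2}-f_0^{1/2})\}.$$
The first factor is bounded in $L_2$ and converges in measure, hence weakly, to $2\psi_\eta f_0^{1/2}$. The second converges strongly to $\ell f_0^{1/2}/2$. So $\sqrt n\,\theta_n\to E(\psi_\eta\ell)$ for every $\eta$, and the limit equals $E(\psi\ell)$.

The loglikelihood ratio of $F_n^n$ to $F^n$ is $n^{-1/2}\sum_i\ell_i-E(\ell^2)/2+o_p(1)$ (van der Vaart & Wellner, 1996, Lemma 3.10.11). By Theorem 2 and Le Cam's third lemma, $\sqrt n(\hat P-P)\to\Pi\{\mathcal N+E(\psi\ell)\}$ under $F_n$. Together with (6), this proves (i) and the equality in (iii).

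*A least favourable submodel.* If $\Xi=0$, the remaining claims are trivial. Otherwise write $\Xi=\Lambda\Lambda^{\mathrm T}$ with $\Lambda$ of full column rank, and put $\sigma=(\Lambda^{\mathrm T}\Lambda)^{-1}\Lambda^{\mathrm T}\psi$. This vector is centred and has identity covariance. For a small vector $\beta\ne0$, put
$$b=\|\beta\|,\qquad\theta=\Lambda\beta,\qquad\ell=\beta^{\mathrm T}\sigma.$$
By (8),
$$E(\rho-J\theta+\rho\ell\mid X)=0.\tag{A4}$$
Let $\mathcal G=\{b\|\sigma\|\le1/2,\ b^2w^q\le1\}$. Since $\|\sigma\|^2$ and $w^q$ are integrable, $\operatorname{pr}(\mathcal G^c)=o(b^2)$. Define
$$\begin{aligned}\Delta_\beta&=\rho(\theta)(1+\ell)1_{\mathcal G}-(\rho-J\theta+\rho\ell)\\&=[R(\theta)+\{\rho(\theta)-\rho\}\ell]1_{\mathcal G}-(\rho-J\theta+\rho\ell)1_{\mathcal G^c}.\end{aligned}$$
We have $E\|R(\theta)\|=O(b^2)$. Hölder's inequality, with $1/c\ge2$, gives
$$\begin{aligned}E\{\|\rho(\theta)-\rho\||\ell|1_{\mathcal G}\}&\le Cb\{E(|\ell|^{1/c}1_{\mathcal G})\}^c=O(b^{1+2c}),\\ E(\|\rho\|1_{\mathcal G^c})&\le C\operatorname{pr}(\mathcal G^c)^{(1+c)/2}=o(b^{1+c}),\\ E(\|J\theta\|1_{\mathcal G^c})&\le Cb\operatorname{pr}(\mathcal G^c)^c=o(b^{1+2c}),\\ E(\|\rho\ell\|1_{\mathcal G^c})&\le Cb\operatorname{pr}(\mathcal G^c)^{c/2}=o(b^{1+c}).\end{aligned}$$
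Thus $E\|\Delta_\beta\|=o(b^{1+c})$.

We cancel this residual exactly by adding a small mass. Let $\mathsf v_j$ be the coordinate vectors of $\mathbb R^{r-u}$, let $\mathsf u_1,\dots,\mathsf u_u$ be those of $\mathbb R^u$, and let $\mathsf u_0=0$. The matrices $\mathsf v_j(1,\mathsf u_l^{\mathrm T})$ form a basis, so we can write
$$\Delta_\beta=\sum_{j,l}\xi_{jl}\,\mathsf v_j(1,\mathsf u_l^{\mathrm T}).$$
Put $K=b^{-1/q}$, and let $y_{jl}$ be the value of the response at which
$$U+A^{\mathrm T}V=\mathsf u_l,\qquad V-a-AU=-K\operatorname{sign}(\xi_{jl})\mathsf v_j.$$
It exists, and its norm is $O(K)$. With $\delta_z$ denoting a point mass, define the measure
$$\mu_\beta=K^{-1}E\sum_{j,l}|\xi_{jl}|\,\delta_{(X,y_{jl})}.$$
Its total mass is $o(b^{1+c}/K)=o(b^2)$. For bounded $h$, we have $\int h(x)\rho(\theta)\,\mathrm d\mu_\beta=-E\{h(X)\Delta_\beta\}$.

Let $F_\beta$ be proportional to $(1+\ell)1_{\mathcal G}F+\mu_\beta$, and let $F_0=F$. The normalizing constant is $1+o(b^2)$. By (A4), $E_{F_\beta}\{\rho(\theta)\mid X\}=0$, so $\mathcal S_A$ satisfies (2) under $F_\beta$.

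The integral of $\|Y\|^{2q}+\|\rho(\theta)\|^{2q}$ under $\mu_\beta$ is $o(b^2K^{2q})=o(1)$. On $\mathcal G$,
$$\|\rho(\theta)\|^{2q}\le C(\|\rho\|^{2q}+b^{2q-2}w^q).$$
These moments are therefore bounded under $F_\beta$. By semicontinuity, the envelope of $F_\beta$ has dimension at least $u$ for small $b$. It then equals $\mathcal S_A$, and $\mathcal M_q(F_\beta)$ is bounded.

Finally,
$$\int\{\mathrm dF_\beta^{1/2}-(1+\ell/2)\,\mathrm dF^{1/2}\}^2\le C\,E(\ell^41_{\mathcal G})+C\,E\{(1+\ell^2)1_{\mathcal G^c}\}+o(b^2)=o(b^2).$$
So the family $F_\beta$ is differentiable in quadratic mean at zero with identity information. Each sequence $F_{\beta/\sqrt n}$ is a local alternative, and $\beta\mapsto P_{F_\beta}$ has derivative $\Pi\Lambda$ at zero. For such a family, the convolution theorem and the local asymptotic minimax theorem hold with the centred normal law of covariance $(\Pi\Lambda)(\Pi\Lambda)^*$ (van der Vaart, 1998, Theorems 8.8 and 8.11). This is the law of $\Pi(\mathcal N)$, which proves (ii) and (iii). ∎

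### *Proof of Theorem 4*

The argument combines distant small masses, as in Bahadur & Savage (1956), with a category argument of the kind used by Dembo & Peres (1994). Take $s=4$ for part (ii).

*Reduction to a common mean.* Let $(X_2,\xi)\in\mathbb N\times\mathbb R$ satisfy $E(\xi\mid X_2)=\vartheta$, a constant, and put $z=(1+\xi^2)^{1/2}$. Let $X_1$ be an independent random sign. Given these variables, let $\varepsilon$ be uniform on the four points
$$\pm z^{-1/2}(z,1,\xi)^{\mathrm T},\qquad\pm z^{-1/2}(0,-\xi,1)^{\mathrm T}.$$
Set $X=(X_1,X_2)$ and $Y=X_1e_1+\varepsilon$. Then $m(X)=X_1e_1$ and
$$2\Sigma(X)=E(z\mid X_2)I_3+e_1(0,1,\vartheta)+(0,1,\vartheta)^{\mathrm T}e_1^{\mathrm T}.$$
Hence $\mathcal E=\operatorname{span}(e_1,\gamma)$, with unit vector $\gamma\propto(0,1,\vartheta)^{\mathrm T}$, and $\vartheta=P_{23}/P_{22}$. Also $E\|Y\|^s<\infty$ if $E|\xi|^{s/2}<\infty$. An estimator $\check P$ contradicting either claim therefore yields a randomized estimator $\check\vartheta=\check P_{23}/\check P_{22}$ that is $\sqrt n$-consistent at all such laws of $(X_2,\xi)$.

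Let $\mathcal C$ be the closure of the finitely supported laws with constant conditional mean, in the norm $\int(1+|\xi|^{s/2})\,\mathrm d|\cdot|$. This is a complete metric space of laws with constant conditional mean, and $\vartheta$ is continuous on it. For integers $M\ge1$, the sets
$$\mathcal C_M=\{F\in\mathcal C:\operatorname{pr}_F(\sqrt n|\check\vartheta-\vartheta_F|>M)\le1/4\text{ for all }n\ge M\}$$
are closed, by Fatou's lemma, and they cover $\mathcal C$. By Baire's theorem, some $\mathcal C_M$ contains a neighbourhood of a finitely supported law $F_0$. After adding small masses at $\vartheta\pm1$, we may assume $\operatorname{var}(\xi\mid X_2)>0$ under $F_0$.

Let $\vartheta$ be the mean under $F_0$, and put $\mathcal A_n=\{\sqrt n|\check\vartheta-\vartheta|\le M\}$. For $n\ge M$, any $F_n\in\mathcal C_M$ with mean $\vartheta+3M/\sqrt n$ must satisfy
$$\operatorname{pr}_{F_n}(\mathcal A_n)\le1/4.\tag{A5}$$

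*Part (i).* Obtain $F_n$ from $F_0$ by replacing $\xi$ with $\vartheta+12M\sqrt n$ with probability $1/(4n)$. Its conditional mean is $\vartheta+3M/\sqrt n$, and $F_n\to F_0$ in $\mathcal C$ because $s<4$. The laws of the two samples differ by at most $1/4$ on any event. Hence $\operatorname{pr}_{F_n}(\mathcal A_n)\ge3/4-1/4$, contradicting (A5).

*Part (ii).* Choose $j$ outside the support of $X_2$ under $F_0$, and put
$$F=(1-\epsilon)F_0+\epsilon\,\delta_{(j,\vartheta)}.$$
Use $\Gamma=(e_1,\gamma)$, $\theta=(a,A_1,A_2)$ and $h=(-X_1,1,0)^{\mathrm T}$. On $\{X_2=j\}$,
$$h^{\mathrm T}\rho=V\varepsilon_1=0,$$
$$E(h^{\mathrm T}J\theta\mid X)=E\{(a+A_1U_1+A_2U_2)\varepsilon_1-A_1V^2\mid X\}=A_2z/2.$$
By (8), the last row of $\Xi$ vanishes. The $(2,2)$ and $(2,3)$ entries of $\Pi(\mathcal N)$ are then zero. The assumed limit law therefore gives $\operatorname{pr}_F(\mathcal A_n)\to1$.

Obtain $F_n'$ by multiplying the first component of $F$ by
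$$1+3Mn^{-1/2}(\xi-\vartheta)/\operatorname{var}(\xi\mid X_2).$$
The chi-squared divergence of $F_n'$ from $F$ is $O(1/n)$. The product laws are thus contiguous, and $\operatorname{pr}_{F_n'}(\mathcal A_n)\to1$.

Obtain $F_n$ from $F_n'$ by moving mass $1/(4n)$ from $(j,\vartheta)$ to $(j,\vartheta+12M\epsilon\sqrt n)$. All conditional means under $F_n$ equal $\vartheta+3M/\sqrt n$, and the distance from $F_n$ to $F$ tends to $36M^2\epsilon^2$. For small fixed $\epsilon$ and large $n$, it follows that $F_n\in\mathcal C_M$. Yet $\operatorname{pr}_{F_n}(\mathcal A_n)\ge3/4-o(1)$, contradicting (A5). ∎
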